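\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Asa}{\mathcal{A}_{sa}}
\newcommand{\one}{{\bf 1}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\trr}{trr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title[Angle operators beyond two projections]{Angle operators beyond two projections: a Kolmogorov superposition theorem for traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For two orthogonal projections, a single spectral distribution determines the trace of every polynomial. We study this phenomenon in an arbitrary separable unital $C^*$-algebra $\A$ with a tracial state. Let $d_n$ be the dimension of the space of its $n$-dimensional irreducible representations and set $\Delta=\sup_n d_n/n$. If $\A$ has finite real rank and $k>2\Delta$, we prove that a generic $k$-tuple $(g_1,\dots,g_k)$ of self-adjoint elements has the following property: for every self-adjoint $a$ there are continuous functions $\phi_i$ such that $\tau(a)=\sum_i\tau(\phi_i(g_i))$ for all traces $\tau$. The commutative case is the superposition theorem of Kolmogorov and Ostrand. For every $\A$ and $k$, we also compute the best stability constant achieved by a dense set of $k$-tuples. It equals $(k-2\Delta)_+$ when a tracial version of the real rank is finite, and it vanishes otherwise. In particular, one operator is enough for a simple algebra of finite real rank. For $m\geq2$ projections acting in dimension at most $N$, with $N\geq4$ even, exactly $(m-2)N+1$ operators are needed.
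\end{abstract}

\maketitle

\section{Introduction}
Let $P,Q$ be two orthogonal projections and let $\tau$ be a tracial state on the algebra they generate. Demni and Hamdi (\cite{DH}) expressed the moments of $P+Q$, of $i(PQ-QP)$ and of $P+QPQ$ through $\tau(P)$, $\tau(Q)$ and the moments of the angle operator $PQP$. A typical formula reads
\begin{equation*}
\tau[(P+Q-\one)^{2j}]=2\tau[(PQP)^j]+1-\tau(P)-\tau(Q),\quad j\geq1.
\end{equation*}
Unlike the computations made for free projections (\cite{NS}, \cite{Aub}), these relations hold for every trace, and it is asked in \cite{DH} for which other polynomials they can be written down. Their existence is explained by Halmos's theorem (\cite{Hal}). Apart from four one-dimensional ones, the irreducible pairs of projections are parametrised by an angle, so that the whole joint distribution fits into one measure on the real line.

In general, a non commutative joint distribution is only a functional on an algebra, and one would like to know when it can be traded for finitely many spectral distributions. Encode the variables and their relations in a separable unital $C^*$-algebra $\A$, so that the possible joint distributions are the traces of $\A$. We call a tuple $\g=(g_1,\dots,g_k)$ of self-adjoint elements an \emph{angle family} if for every self-adjoint $a\in\A$ there are continuous real functions $\phi_1,\dots,\phi_k$ such that
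\begin{equation}\label{Super}
\tau(a)=\tau[\phi_1(g_1)]+\dots+\tau[\phi_k(g_k)]\quad\textrm{for every trace }\tau.
\end{equation}
Which algebras possess an angle family, and how many operators does it take?

For $\A=C(X)$, this question goes back to Hilbert's thirteenth problem. After work of Arnold (\cite{Arn}), Kolmogorov (\cite{Kol}) proved that $2d+1$ functions are enough for the $d$-dimensional cube. Ostrand (\cite{Ost}) extended this to compact metric spaces of dimension $d$, and Sternfeld (\cite{Ste}) showed that $2d+1$ functions are necessary as soon as $d\geq2$. Already for the square, the $g_i$ cannot all be smooth (\cite{VK}). One must therefore allow norm limits of polynomials, and our angle families will not be explicit. We are not aware of an earlier version of these theorems for the traces of a $C^*$-algebra.

In this paper we prove such a version. Let $d_n$ be the covering dimension of the space of $n$-dimensional irreducible representations of $\A$, and set
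\begin{equation*}
\Delta:=\sup_{n\geq1}\frac{d_n}{n}.
\end{equation*}
Write $\mu_g^\tau$ for the spectral distribution of $g$ under $\tau$. Assume that $\A$ has finite real rank in the sense of Brown and Pedersen (\cite{BP}). Then $\Delta$ is finite, and we show that a generic $k$-tuple satisfies
\begin{equation}\label{Stab}
\sum_{i=1}^k\|\mu_{g_i}^{\tau}-\mu_{g_i}^{\tau'}\|\geq(k-2\Delta)\,\|\tau-\tau'\|
\end{equation}
for all traces $\tau,\tau'$, and is an angle family when $k>2\Delta$. Neither nuclearity nor simplicity is assumed. The hypothesis may even be weakened to the finiteness of a tracial real rank, defined in Section 2, and the result is then optimal in three respects. When $k>2\Delta$, no larger constant is valid in \eqref{Stab} on a dense set of tuples. When the tracial real rank is infinite, no positive constant is. Finally, if $\Delta=d_n/n$ for some $n$ with $d_n\geq2$, then there is no angle family at all with $k\leq2\Delta$.

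Thus traces of type $\mathrm{II}_1$ cost nothing when the real rank is finite, however many of them there are. If such an algebra is simple, a single generic operator embeds all its traces isometrically into the measures on the line. This rests on a dichotomy which is the main step of the paper: either a generic self-adjoint element has trivial kernel in all representations of type $\mathrm{II}_1$ at once, or the tracial real rank is infinite. The first alternative is a relative of the small boundary property of \cite{LW} and of its $C^*$-algebraic forms (\cite{EN}). The closest result we know is due to Fu (\cite{Fu}), who reached a conclusion of this kind for simple algebras of stable rank one. Among the other ingredients, the use of Baire's theorem for superpositions is borrowed from Kahane (\cite{Kah}), the dual formulation by separation of measures from Sternfeld (\cite{Ste}), and the alternating chains of Section 4 are the lightning bolts of approximation theory (\cite{MO}).

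Here is the plan. Section 2 fixes the notation and states the main theorem. Angle families are constructed in Section 3. Section 4 derives the constraints imposed by finite-dimensional representations. Section 5 deals with traces of type $\mathrm{II}_1$ and completes the proof. The last section lists algebras for which one operator is enough and comes back to projections.

\section{Relating traces to spectral distributions}
Throughout, $\A$ is a separable unital $C^*$-algebra and $\Asa$ is its self-adjoint part. A trace means a tracial state. The set $T$ of traces is assumed non empty. It is convex, and it is compact and metrisable in the weak-$*$ topology. A property is \emph{generic} if it holds on a dense $G_\delta$ set for the norm topology.

Let $V$ be the real linear span of $T$ in the dual of $\A$. The positive and negative parts of $\omega\in V$ are again tracial. Hence
\begin{equation}\label{Jordan}
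|\omega(a)|\leq\|\omega\|\max_{\tau\in T}|\tau(a)|,\quad a\in\Asa,
\end{equation}
and $V$ is isometrically the dual of the space $\mathrm{Aff}(T)$ of real continuous affine functions on $T$. Every such function is of the form $\tau\mapsto\tau(a)$ with $a\in\Asa$ (\cite{CP}). For $g\in\Asa$, define the signed measure $\mu_g^\omega$ by $\int\phi\,d\mu_g^\omega=\omega(\phi(g))$. For $\g\in\Asa^k$, set
\begin{equation*}
c(\g):=\inf\Big\{\sum_{i=1}^k\|\mu_{g_i}^\omega\|:\ \omega\in V,\ \|\omega\|=1\Big\}\in[0,k],
\end{equation*}
where measures carry the total variation norm.

\begin{pro}\label{Dual}
A tuple $\g$ is an angle family if and only if $c(\g)>0$. In that case, for any $\eps>0$, \eqref{Super} holds with $\|\phi_i\|_\infty\leq(1+\eps)\|a\|/c(\g)$.
\end{pro}
\begin{proof}
Consider the operator from $\bigoplus_iC(\mathrm{sp}(g_i),\mathbb{R})$, with the maximum norm, to $\mathrm{Aff}(T)$ given by the right-hand side of \eqref{Super}. Its adjoint is $\omega\mapsto(\mu_{g_i}^\omega)_i$. An operator between Banach spaces is onto if and only if its adjoint is bounded below by some $c>0$, and the image of the open unit ball then contains the open ball of radius $c$.
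\end{proof}

The quantity we shall compute is
\begin{equation*}
\gamma_k(\A):=\sup\big\{c\geq0:\ \textrm{the tuples with }c(\g)\geq c\textrm{ are dense in }\Asa^k\big\}.
\end{equation*}

For a closed set $F\subset\mathbb{R}$, the map $(g,\tau)\mapsto\mu_g^\tau(F)$ is an infimum of continuous maps, hence is upper semicontinuous. It is affine in $\tau$. By Bauer's maximum principle, a finite sum of such functions of $\tau$ attains its maximum at an extreme trace. If $\tau$ is extreme, its GNS representation generates a finite factor $\pi_\tau(\A)''$. So either $\tau$ is the normalised trace of an irreducible representation of some dimension $n<\infty$, or this factor is of type $\mathrm{II}_1$. In the second case we say that $\tau$ is \emph{of type $\mathrm{II}_1$}.

The classes of $n$-dimensional irreducible representations form a locally compact metrisable space $\widehat{\A}_n$, which is the spectrum of an $n$-homogeneous subquotient of $\A$. We set $d_n:=\dim\widehat{\A}_n$, with $d_n:=0$ when this space is empty. Homogeneous algebras are locally trivial (\cite{Fel}). Therefore $\widehat{\A}_n$ is covered by countably many compact sets $Y$, each equipped with a surjective homomorphism
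\begin{equation}\label{Chart}
\A\longrightarrow C(Y,M_n)
\end{equation}
whose evaluations are the points of $Y$. We fix such a cover and call its members \emph{charts}. By the countable sum theorem (\cite{HW}), $d_n$ is the supremum of their dimensions.

Recall that $\A$ has real rank at most $r$ when the tuples $(x_0,\dots,x_r)\in\Asa^{r+1}$ with $x_0^2+\dots+x_r^2$ invertible are dense. We define the \emph{tracial real rank} $\trr(\A)$ as the least $r\geq0$ for which the tuples satisfying
\begin{equation*}
\mu^\tau_{x_0^2+\dots+x_r^2}(\{0\})=0\quad\textrm{for all }\tau\in T
\end{equation*}
are dense, and as $\infty$ if there is no such $r$. It is at most the real rank. We can now state the main result.

\begin{teo}\label{Main}
Let $\A$ be a separable unital $C^*$-algebra with at least one trace and let $k\geq1$.
\begin{itemize}
\item If $\trr(\A)<\infty$, for instance if $\A$ has finite real rank, then $\Delta<\infty$ and a generic $\g\in\Asa^k$ satisfies $c(\g)\geq k-2\Delta$. In particular, a generic $k$-tuple is an angle family when $k>2\Delta$.
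\item In all cases,
\begin{equation*}
\gamma_k(\A)=\begin{cases}\max(k-2\Delta,0),&\trr(\A)<\infty,\\ 0,&\trr(\A)=\infty.\end{cases}
\end{equation*}
\end{itemize}
\end{teo}

The proof occupies the next three sections. It goes through the following auxiliary notion: $\A$ is \emph{thin} if a generic $g\in\Asa$ satisfies $\mu_g^\tau(\{0\})=0$ for all extreme traces $\tau$ of type $\mathrm{II}_1$. Algebras of type I have no such traces and are therefore thin.

\section{Building angle families}
We first put the eigenvalues in general position.

\begin{lem}\label{GenPos}
If $\A$ is thin and $\Delta<\infty$, then a generic $\g\in\Asa^k$ satisfies
\begin{equation}\label{Grid}
\sum_{i=1}^k\mu_{g_i}^\tau(\mathbb{Q})\leq\Delta\quad\textrm{for all }\tau\in T.
\end{equation}
\end{lem}
\begin{proof}
It is enough to prove this with $\mathbb{Q}$ replaced by a fixed finite set $\Lambda$, and then only for extreme traces. By thinness and translation, the traces of type $\mathrm{II}_1$ generically give no mass to $\Lambda$.

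Let $Y\subset\widehat{\A}_n$ be a chart and put $d=d_n$. Let $\Sigma$ be the set of $k$-tuples of Hermitian $n\times n$ matrices having altogether at least $d+1$ eigenvalues in $\Lambda$, counted with multiplicity. The Hermitian matrices having each $\lambda\in\Lambda$ as an eigenvalue of multiplicity $s_\lambda$ form a set of codimension $\sum s_\lambda^2\geq\sum s_\lambda$. Thus $\Sigma$ is a closed semialgebraic set of codimension at least $d+1$.

Using a partition of unity subordinate to a fine cover of order at most $d+1$, we may approximate any element of $C(Y,M_n)_{sa}^k$ by one taking its values in a finite union $\Pi$ of simplices of dimension at most $d$. The set $\Sigma-\Pi$ has positive codimension, so an arbitrarily small translation moves $\Pi$ off $\Sigma$. The tuples avoiding $\Sigma$ at every point of $Y$ therefore form a dense open set. Since \eqref{Chart} is an open map, the preimage of this set in $\Asa^k$ is dense and open. For $\g$ in the preimage and $\tau$ coming from a point of $Y$, we have $\sum_i\mu_{g_i}^\tau(\Lambda)\leq d_n/n$. There are countably many charts, and the lemma follows.
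\end{proof}

In Kolmogorov's construction, a function is made constant on small cells, and its value records the cell. Here we make $g_i$ constant on spectral intervals and store in each of them a small copy of the corresponding diagonal block of $a$. The off-diagonal blocks are lost, but no trace sees them.

\begin{pro}\label{Build}
If $\A$ is thin and $\Delta<\infty$, then $c(\g)\geq k-2\Delta$ for a generic $\g\in\Asa^k$.
\end{pro}
\begin{proof}
For a self-adjoint contraction $a$ and $\eps>0$, let $\mathcal{O}(a,\eps)$ be the set of tuples $\g$ for which there is a continuous $\phi:\mathbb{R}\to[-1,1]$ with
\begin{equation*}
\max_{\tau\in T}\Big|k\tau(a)-\sum_{i=1}^k\tau[\phi(g_i)]\Big|<2\Delta+3\eps.
\end{equation*}
This set is open. To see that it is dense, take $\g$ satisfying \eqref{Grid} and a small rational $\eta>0$. By upper semicontinuity and the compactness of $T$, there is $\rho\in(0,\eta/4)$ such that the set $\Omega:=\eta\mathbb{Z}+[-2\rho,2\rho]$ satisfies
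\begin{equation*}
\sum_{i=1}^k\mu_{g_i}^\tau(\Omega)\leq\Delta+\eps,\quad\tau\in T.
\end{equation*}
Put $I_j=[j\eta+\rho,(j+1)\eta-\rho]$ for $j\in\mathbb{Z}$. Let $F$ be the continuous function equal to $j\eta$ on $I_j$ and affine between these intervals. Let $\chi_j$ be continuous with values in $[0,1]$, supported in $I_j$ and equal to $1$ on $I_j\setminus\Omega$. Define
\begin{equation*}
g_i':=F(g_i)+\frac{\eta}{4}\sum_j\chi_j(g_i)\,a\,\chi_j(g_i).
\end{equation*}
The sum is finite and its terms are orthogonal, so $\|g_i'-g_i\|\leq2\eta$. Let $\phi:\mathbb{R}\to[-1,1]$ be continuous and $\eta$-periodic, with $\phi(t)=4t/\eta$ for $|t|\leq\eta/4$.

Fix $\tau$ and $i$, and work in $\pi_\tau(\A)''$. The spectral projections $p_j=1_{I_j}(g_i)$ commute with $g_i'$, and
\begin{equation*}
\phi(g_i')p_j=\chi_j(g_i)\,a\,\chi_j(g_i).
\end{equation*}
By the trace property,
\begin{equation*}
\tau(a)-\tau[\phi(g_i')]=\tau\Big[a\Big(\one-\sum_j\chi_j(g_i)^2\Big)\Big]-\tau\Big[\phi(g_i')\Big(\one-\sum_jp_j\Big)\Big].
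\end{equation*}
Each term on the right has modulus at most $\mu_{g_i}^\tau(\Omega)$. Summing over $i$ gives $\g'\in\mathcal{O}(a,\eps)$, which proves density.

Now let $\g$ belong to all the sets $\mathcal{O}(a,\eps)$, with $\eps$ rational and $a$ in a countable dense subset of the unit ball of $\Asa$. For $\omega\in V$, inequality \eqref{Jordan} yields
\begin{equation*}
k\,\omega(a)\leq\sum_{i=1}^k\|\mu_{g_i}^\omega\|+(2\Delta+3\eps)\|\omega\|.
\end{equation*}
We conclude by taking the supremum over $a$ and letting $\eps\to0$.
\end{proof}

\section{Constraints coming from finite-dimensional representations}
For $\g\in\Asa^k$ and a chart $Y\subset\widehat{\A}_n$, denote by $\lambda_{i1}(y)\leq\dots\leq\lambda_{in}(y)$ the eigenvalues of $g_i$ at $y\in Y$. These are $kn$ continuous functions on $Y$. We start with the generic constant.

\begin{pro}\label{Sharp}
For any $\A$ and $k$, we have $\gamma_k(\A)\leq\max(k-2\Delta,0)$.
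\end{pro}
\begin{proof}
There is nothing to prove if $\Delta=0$. Let $Y\subset\widehat{\A}_n$ be a chart and let $d$ be an integer with $1\leq d\leq\dim Y$. It suffices to find a non empty open set of tuples on which $c(\g)\leq\max(k-2d/n,0)$.

At least two points of $Y$ have all their closed neighbourhoods of dimension at least $d$. Otherwise $Y$ would be a countable union of closed sets of dimension at most $d-1$. Hence $Y$ contains disjoint closed sets $Y_1,Y_2$ of dimension at least $d$. Choose disjoint subsets $J_1,J_2$ of $\{1,\dots,k\}\times\{1,\dots,n\}$ with
\begin{equation*}
|J_1|,|J_2|\leq d,\qquad|J_1|+|J_2|=\min(2d,kn).
\end{equation*}
A compact metric space of dimension at least $l$ admits a map to $\mathbb{R}^l$ with a stable value (\cite{HW}, Chapter VI). So there are $\beta>0$ and continuous maps $u^{(s)}:Y_s\to[-1/4,1/4]^{J_s}$, $s=1,2$, such that every continuous map $Y_s\to\mathbb{R}^{J_s}$ at uniform distance less than $\beta$ from $u^{(s)}$ has a zero. Distances are taken in the maximum norm.

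By Tietze's theorem there are continuous functions $u_{ij}:Y\to[-1/4,1/4]$ whose restriction to $Y_s$ is $u^{(s)}_{ij}$ if $(i,j)\in J_s$, and $0$ otherwise. Consider the non empty open set of tuples $\g$ such that
\begin{equation*}
\max_{y\in Y}\big\|g_i(y)-\mathrm{diag}\big(1+u_{i1}(y),\dots,n+u_{in}(y)\big)\big\|<\beta/2,\quad1\leq i\leq k.
\end{equation*}
For such a tuple, Weyl's inequality gives $|\lambda_{ij}-j-u_{ij}|<\beta/2$. Let $y\in Y_2$. The map $y'\mapsto(\lambda_{ij}(y')-\lambda_{ij}(y))_{(i,j)\in J_1}$ is then within $\beta$ of $u^{(1)}$ on $Y_1$. So some $y'\in Y_1$ shares with $y$ all the eigenvalues indexed by $J_1$. The same holds with the indices $1$ and $2$ exchanged.

We obtain a sequence $y_1,y_2,\dots$, lying alternately in $Y_1$ and $Y_2$, whose consecutive terms share alternately the eigenvalues indexed by $J_2$ and by $J_1$. Let $(\nu_1,\nu_2)$ be a weak limit point, as $M\to\infty$, of
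\begin{equation*}
\Big(\frac1M\sum_{t=1}^M\delta_{y_{2t-1}},\ \frac1M\sum_{t=1}^M\delta_{y_{2t}}\Big).
\end{equation*}
Then $\nu_s$ is carried by $Y_s$, and $\lambda_{ij}$ has the same law under $\nu_1$ and $\nu_2$ whenever $(i,j)\in J_1\cup J_2$. Integrating the normalised matrix trace against $\nu_1$ and $\nu_2$ gives traces $\tau_1,\tau_2$ with
\begin{equation*}
\|\tau_1-\tau_2\|=2,\qquad\sum_{i=1}^k\|\mu_{g_i}^{\tau_1}-\mu_{g_i}^{\tau_2}\|\leq\frac2n\big(kn-\min(2d,kn)\big).
\end{equation*}
This is the required bound.
\end{proof}

For tuples which need not be generic, we appeal to Sternfeld's theorem (\cite{Ste}): if $Y$ is a compact metric space of finite dimension $d\geq2$ and $C(Y)$ has an angle family with $q$ elements, then $q\geq2d+1$.

\begin{pro}\label{Any}
Let $\g\in\Asa^k$. If the distributions of $g_1,\dots,g_k$ separate the traces of $\A$, then $kn\geq d_n$ for all $n$. If $\g$ is an angle family, then $kn\geq2d_n+1$ whenever $d_n\geq2$.
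\end{pro}
\begin{proof}
In the first case, the functions $\lambda_{ij}$ embed each chart $Y\subset\widehat{\A}_n$ into $\mathbb{R}^{kn}$. In the second case, lift a real function $f\in C(Y)$ to $\Asa$ through \eqref{Chart} and apply \eqref{Super}. This gives $f=\sum_{i,j}\phi_i(\lambda_{ij})/n$, so the $\lambda_{ij}$ form an angle family of $C(Y)$.
\end{proof}

\section{Traces of type $\mathrm{II}_1$}
It remains to understand thinness. We shall prove the following.

\begin{teo}\label{Dicho}
If $\A$ is thin, then
\begin{equation*}
\trr(\A)=\sup_{n\geq1}\Big\lceil\frac{d_n}{2n-1}\Big\rceil.
\end{equation*}
If $\A$ is not thin, then $\trr(\A)=\infty$ and $\gamma_k(\A)=0$ for every $k$.
\end{teo}

The second assertion relies on three lemmas, and on the following count. A kernel which survives all small perturbations amounts to an operator equation that can always be solved in some trace. Cut into blocks of size $1/R$, it provides a number of solvable equations proportional to $R^2$. On the other hand, a number of equations proportional to $R$ is enough to force a common kernel on a tuple, or to prescribe its spectral distributions.

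For a trace $\tau$ and a matrix $x$ over $\A$, let $\rk_\tau(x)$ be the value of $\Tr\otimes\tau$ on the support projection of $x^*x$ in the GNS representation. This rank is subadditive, is invariant under taking adjoints, and does not increase under multiplication. Besides, for $g\in\Asa$ and $\xi\in\A$,
\begin{equation}\label{Syl}
\mu_g^\tau(\{0\})\geq\rk_\tau(\xi)-\rk_\tau(g\xi).
\end{equation}
In this section, $x\equiv y$ means that $\rk_\tau(x-y)\leq C\eps$, where $C$ depends only on the integers $L$ and $R$ below and may change from line to line. Such relations can be added, and multiplied by arbitrary elements of $\A$. The norms of these elements never enter $C$.

\begin{lem}\label{Solve}
Assume that $\A$ is not thin and let $L\geq1$. There is an integer $R$ with the following property. For every $\eps>0$, there are contractions $e_{ij}=e_{ji}^*\in\A$, $1\leq i,j\leq R$, elements $x_1,\dots,x_{LR}\in\A$ of norm at most $1/2$, and $\beta>0$ such that, whenever $y_1,\dots,y_{LR}\in\A$ have norms less than $\beta$, some trace $\tau$ satisfies
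\begin{equation}\label{Units}
\sum_{i=1}^Re_{ii}\equiv\one,\qquad e_{ij}e_{i'j'}\equiv\delta_{ji'}e_{ij'}
\end{equation}
and, with $e:=e_{11}$,
\begin{equation}\label{Eqs}
e(x_\alpha+y_\alpha)e\equiv0,\quad1\leq\alpha\leq LR.
\end{equation}
\end{lem}
\begin{proof}
\emph{A kernel which cannot be reduced.} For a closed set $K\subset T$ and a real number $t$, put
\begin{equation*}
B(K,t):=\{g\in\Asa:\ \mu_g^\tau(\{0\})\geq t\textrm{ for some }\tau\in K\}.
\end{equation*}
This set is closed, by upper semicontinuity and compactness. Let $\mathcal{Z}$ be the set of triples $(g,\tau,\theta)$ where $g\in\Asa$, $\tau$ is extreme of type $\mathrm{II}_1$ and $\theta=\mu_g^\tau(\{0\})>0$. We claim that some $(g_0,\tau_0,\theta)\in\mathcal{Z}$ satisfies
\begin{equation}\label{Robust}
U\cap B(K,\theta-\eps)\textrm{ has an interior point}
\end{equation}
for every open neighbourhood $U$ of $g_0$, every closed neighbourhood $K$ of $\tau_0$ and every $\eps>0$.

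Otherwise, each point of $\mathcal{Z}$ has a neighbourhood $U\times K\times(\theta-\eps,\infty)$ for which $U\cap B(K,\theta-\eps)$ is nowhere dense. The first coordinate of any point of $\mathcal{Z}$ in this neighbourhood lies in that nowhere dense set. Since $\Asa\times T\times\mathbb{R}$ is separable and metrisable, countably many of these neighbourhoods cover $\mathcal{Z}$. The projection of $\mathcal{Z}$ to $\Asa$ is then meagre, which means that $\A$ is thin. This proves the claim.

\emph{Matrix units.} Choose integers $R,S$ with
\begin{equation*}
2S\leq\theta R,\qquad S^2\geq LR.
\end{equation*}
The $\mathrm{II}_1$ factor $\mathcal{M}=\pi_{\tau_0}(\A)''$ contains matrix units $(f_{ij})_{i,j\leq R}$ with $\sum_if_{ii}=\one$ and $g_0f_{ii}=0$ for $i\leq2S$. By Kaplansky's density theorem, $\mathcal{M}$ embeds into the quotient of $\ell^\infty(\mathbb{N},\A)$ by the ideal of sequences tending to $0$ in $L^2(\tau_0)$. The cone $C_0((0,1])\otimes M_R$ is projective, that is, homomorphisms from it into a quotient can be lifted (\cite{Lor}). Denoting by $E_{ij}$ the matrix units of $M_R$, we get homomorphisms $\Theta_\nu$, $\nu\in\mathbb{N}$, from the cone to $\A$ such that
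\begin{equation*}
\Theta_\nu(u\otimes E_{ij})\longrightarrow u(1)f_{ij}\quad\textrm{in }L^2(\tau_0),\qquad u\in C_0((0,1]).
\end{equation*}
For an index $\nu$ to be chosen, and with $\psi(t)=\min(2t,1)$, set
\begin{equation*}
e_{ij}=\Theta_\nu(\psi\otimes E_{ij}),\qquad h=\Theta_\nu(\mathrm{id}\otimes1).
\end{equation*}
Then $\sum_ie_{ii}=\psi(h)$ and $e_{ij}e_{i'j'}=\delta_{ji'}\psi(h)e_{ij'}$. As $\rk_\tau(\one-\psi(h))\leq2\tau(\one-h)$, the relations \eqref{Units} hold for every trace with $\tau(\one-h)<\eps$.

\emph{Moving the matrix units near the kernel.} Pick $s>0$ with $\mu_{g_0}^{\tau_0}([-s,s])<\theta+\eps$, and a continuous $\chi:\mathbb{R}\to[0,1]$ supported in $[-s,s]$ with $\chi(0)=1$. For $g\in\Asa$, define a row and two positive $2S\times2S$ matrices over $\A$ by
\begin{equation*}
W(g)=\big(\chi(g)e_{a1}\big)_{1\leq a\leq2S},\quad E=\mathrm{diag}(e,\dots,e),\quad H(g)=W(g)^*W(g)+\one-E.
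\end{equation*}
Since $\chi(g_0)f_{a1}=f_{a1}$ for $a\leq2S$, the matrix $H(g_0)$ tends to $\one$ in $L^2(\Tr\otimes\tau_0)$ as $\nu\to\infty$. Fix $\nu$ so large that the inequalities
\begin{equation}\label{Nbhd}
\tau(\one-h)<\eps,\qquad(\Tr\otimes\tau)[(H(g)-\one)^2]<\eps,\qquad\mu_g^\tau([-s,s])<\theta+\eps
\end{equation}
hold at $(g_0,\tau_0)$. They persist on a product $U\times K$ of neighbourhoods as in \eqref{Robust}.

From now on, $g$ is a fixed interior point of $U\cap B(K,\theta-\eps)$, and we write $W,H$ for $W(g),H(g)$. Let $\kappa(t)=1/\max(t,1/2)$. For $\tau\in K$, \eqref{Nbhd} and Chebyshev's inequality give $\rk_\tau(H\kappa(H)-\one)\leq4\eps$. Hence
\begin{equation*}
(WE)^*\,W\kappa(H)=EH\kappa(H)-E(\one-E)\kappa(H)\equiv E.
\end{equation*}
Let $v_a$ and $w_a$ be the entries of the rows $WE$ and $W\kappa(H)$. They belong to $\chi(g)\A$ and satisfy, for every $\tau\in K$,
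\begin{equation}\label{Biorth}
v_a^*w_b\equiv\delta_{ab}\,e,\quad1\leq a,b\leq2S.
\end{equation}

\emph{The equations.} As $S^2\geq LR$, we may choose distinct pairs $(a_\alpha,b_\alpha)$, $1\leq\alpha\leq LR$, with $1\leq a_\alpha\leq S<b_\alpha\leq2S$. Set $x_\alpha:=v_{a_\alpha}^*gv_{b_\alpha}$. Given $y_1,\dots,y_{LR}$, put
\begin{equation*}
z=\sum_\alpha\big(w_{a_\alpha}y_\alpha w_{b_\alpha}^*+w_{b_\alpha}y_\alpha^*w_{a_\alpha}^*\big).
\end{equation*}
There is $\beta>0$ such that $g+z\in B(K,\theta-\eps)$ whenever all the $y_\alpha$ have norms less than $\beta$. We then have $\tau\in K$ with $\mu_{g+z}^\tau(\{0\})\geq\theta-\eps$.

Let $q=1_{[-s,s]}(g)$ in $\pi_\tau(\A)''$. Since $z=qzq$, the projection $q$ commutes with $g+z$, and $g+z$ is injective on the range of $\one-q$. Thus the kernel of $g+z$ lies under $q$, and \eqref{Nbhd} gives
\begin{equation*}
\rk_\tau\big(q(g+z)q\big)=\tau(q)-\mu_{g+z}^\tau(\{0\})\leq2\eps.
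\end{equation*}
Using $v_a=qv_a$ and \eqref{Biorth}, we get
\begin{equation*}
0\equiv v_{a_\alpha}^*(g+z)v_{b_\alpha}\equiv x_\alpha+ey_\alpha e.
\end{equation*}
Multiplying by $e$ on both sides gives \eqref{Eqs}. Finally, the bound $\|x_\alpha\|\leq1/2$ is obtained by multiplying $\beta$ and all the $x_\alpha$ by the same small constant.
\end{proof}

Note that \eqref{Units} implies $\one\equiv\sum_je_{j1}ee_{1j}$ and $e\equiv e_{1j}e_{j1}$. Consequently,
\begin{equation}\label{Size}
\rk_\tau(e_{j1})\geq\frac1R-C\eps,\quad1\leq j\leq R.
\end{equation}

\begin{lem}\label{Rank}
If $\A$ is not thin, then $\trr(\A)=\infty$.
\end{lem}
\begin{proof}
Suppose that $\trr(\A)=r<\infty$. Apply Lemma \ref{Solve} with $L=r+1$ and label its elements $x_{lj}$, where $0\leq l\leq r$ and $1\leq j\leq R$. Consider the self-adjoint elements
\begin{equation*}
X_l=e(\re x_{l1})e+\sum_{j=2}^R\big(e_{j1}x_{lj}e+ex_{lj}^*e_{1j}\big).
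\end{equation*}
There are $Y_l\in\Asa$ of norms less than $\beta$ such that $b:=\sum_l(X_l+Y_l)^2$ satisfies $\mu_b^\tau(\{0\})=0$ for all traces. Let $\tau$ be the trace given by Lemma \ref{Solve} for $y_{lj}:=e_{1j}Y_le$. Then
\begin{equation*}
e(X_l+Y_l)e\equiv\re\big[e(x_{l1}+y_{l1})e\big]\equiv0,
\end{equation*}
and for $j\geq2$,
\begin{equation*}
e_{1j}(X_l+Y_l)e\equiv e(x_{lj}+y_{lj})e\equiv0.
\end{equation*}
Multiply on the left by $e_{j1}$ and sum over $1\leq j\leq R$. We get $(X_l+Y_l)e\equiv0$ for each $l$, so $be\equiv0$. Now \eqref{Syl} and \eqref{Size} give $0\geq1/R-C\eps$, which is false for small $\eps$.
\end{proof}

\begin{lem}\label{NoConst}
If $\A$ is not thin, then $\gamma_k(\A)=0$ for every $k$.
\end{lem}
\begin{proof}
Apply Lemma \ref{Solve} with $L=k+1$ and replace each $x_\alpha$ by $e(\re x_\alpha)e$. Taking real parts in \eqref{Eqs}, we see that for self-adjoint $y_\alpha$ of norms less than $\beta$, some trace satisfies \eqref{Units} together with
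\begin{equation}\label{EqsSa}
x_\alpha+ey_\alpha e\equiv0,\qquad ex_\alpha\equiv x_\alpha\equiv x_\alpha e.
\end{equation}
We keep $kR+1$ of these elements and label them $x_0$ and $x_{ij}$, where $1\leq i\leq k$ and $1\leq j\leq R$. Define self-adjoint elements
\begin{equation*}
G_i=\sum_{l=1}^Re_{l1}(l+x_{il})e_{1l},\qquad D_{ij}=\sum_{l\neq j}e_{l1}(l-j+x_{il})^{-1}e_{1l}.
\end{equation*}
The inverses exist since $\|x_{il}\|\leq1/2$. For any trace satisfying \eqref{Units}, $e$ commutes with them up to $\equiv$, whence
\begin{equation}\label{Blocks}
(G_i-j)e_{j1}\equiv e_{j1}x_{ij},\qquad(G_i-j)D_{ij}\equiv\one-e_{jj}.
\end{equation}

Let $g_i=G_i+Z_i$ with $Z_i\in\Asa$ small. As in the usual Schur complement reduction, put
\begin{equation*}
\xi_{ij}=(\one+D_{ij}Z_i)^{-1}e_{j1},\qquad y_{ij}=e_{1j}Z_i(\one+D_{ij}Z_i)^{-1}e_{j1}.
\end{equation*}
For $\g$ in a neighbourhood of $(G_1,\dots,G_k)$, the $y_{ij}$ are well defined, self-adjoint and of norms less than $\beta$. Fix such a $\g$. Let $\tau_1$ be a trace solving \eqref{EqsSa} with these $y_{ij}$ and with $y_0=0$. Let $\tau_2$ be one solving it with the same $y_{ij}$ and with $y_0=-(\beta/2)\one$.

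We have $\xi_{ij}=e_{j1}-D_{ij}Z_i\xi_{ij}$. For both traces, $y_{ij}\equiv ey_{ij}e$, and \eqref{Blocks} gives
\begin{align*}
(g_i-j)\xi_{ij}&\equiv e_{j1}x_{ij}-(\one-e_{jj})Z_i\xi_{ij}+Z_i\xi_{ij}\\
&\equiv e_{j1}(x_{ij}+y_{ij})\equiv0.
\end{align*}
Since $\xi_{ij}$ has the same rank as $e_{j1}$, \eqref{Syl} and \eqref{Size} show that both distributions of $g_i$ give mass at least $1/R-C\eps$ to each of the points $1,\dots,R$. Therefore
\begin{equation*}
\sum_{i=1}^k\|\mu_{g_i}^{\tau_1}-\mu_{g_i}^{\tau_2}\|\leq C\eps.
\end{equation*}
However, $x_0\equiv0$ for $\tau_1$, while $(x_0-\beta/2)e\equiv0$ for $\tau_2$. Comparing the masses that the two distributions of $x_0$ give to $\beta/2$, we find $\|\tau_1-\tau_2\|\geq1/R-C\eps$. For small $\eps$, we have thus found a non empty open set on which $c(\g)\leq C\eps/(1/R-C\eps)$. As $R$ and $C$ do not depend on $\eps$, the lemma follows.
\end{proof}

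\begin{proof}[Proof of Theorem \ref{Dicho}]
The second assertion is given by Lemmas \ref{Rank} and \ref{NoConst}. For the first, we use the theorem of Beggs and Evans (\cite{BE}): the real rank of $C(Y,M_n)$ is $\lceil\dim Y/(2n-1)\rceil$. For this algebra, the real rank and the tracial real rank clearly agree. The latter does not increase when passing to a quotient, so the charts give the lower bound on $\trr(\A)$.

Conversely, let $r$ be the supremum in the statement and assume that it is finite. For a generic $(x_0,\dots,x_r)$, the element $b=\sum_lx_l^2$ is invertible on every chart. By thinness, we may also assume that $\mu_{x_0}^\tau(\{0\})=0$ for all extreme traces of type $\mathrm{II}_1$. The kernel of $b$ is contained in that of $x_0$. So $\mu_b^\tau(\{0\})=0$ for all extreme traces, hence for all traces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
By Theorem \ref{Dicho}, $\trr(\A)$ is finite if and only if $\A$ is thin and $\Delta<\infty$. In this case, Propositions \ref{Dual} and \ref{Build} give the first assertion, and Proposition \ref{Sharp} then gives the value of $\gamma_k(\A)$. If $\trr(\A)=\infty$, then either $\Delta=\infty$ or $\A$ is not thin. We get $\gamma_k(\A)=0$ from Proposition \ref{Sharp} in the first case and from Theorem \ref{Dicho} in the second.
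\end{proof}

\begin{rem}
An algebra without finite-dimensional representations has tracial real rank $0$ or $\infty$, by Theorem \ref{Dicho}. The second case does occur, so the hypothesis of Theorem \ref{Main} cannot be replaced by $\Delta<\infty$. Let $\A$ be the full unital free product of the CAR algebra $M_{2^\infty}$ and of $C([-1,1])$, and let $x$ be the coordinate function. Given $y\in\Asa$ with $\|y\|<1$, approximate it by self-adjoint contractions $y_n$ in the algebra generated by $x$ and $M_{2^n}$. A Hermitian contraction $X\in M_{2^n}$ defines a homomorphism $\pi_X:\A\to M_{2^\infty}$ which fixes $M_{2^\infty}$ and sends $x$ to $X$. By Brouwer's theorem, $X=-\pi_X(y_n)$ for some $X$. This gives a trace $\tau_n$ with $\tau_n[(x+y)^2]\leq\|y-y_n\|^2$, and any limit point $\tau$ satisfies $\mu_{x+y}^\tau=\delta_0$. Hence $\trr(\A)\neq0$.
\end{rem}

\section{Counting angle operators}
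We first combine the previous results.

\begin{cor}\label{Count}
Assume that $\A$ has finite real rank or is of type I. Then the following are equivalent: finitely many spectral distributions separate the traces of $\A$; there is an angle family; $\Delta<\infty$. If moreover $\Delta=d_n/n<\infty$ for some $n$ with $d_n\geq2$, then the least size of an angle family is $\lfloor2\Delta\rfloor+1$.
\end{cor}
\begin{proof}
In both cases $\A$ is thin. Apply Propositions \ref{Dual}, \ref{Build} and \ref{Any}.
\end{proof}

For $C(X)$ with $\dim X=d\geq2$, we recover the number $2d+1$. At the other extreme lie the algebras with $\Delta=0$.

\begin{cor}\label{One}
Assume that $\trr(\A)<\infty$ and $\Delta=0$. Then a generic $g\in\Asa$ has the following properties.
\begin{itemize}
\item For every $a\in\Asa$, there is a continuous $\phi$ with $\tau(a)=\tau[\phi(g)]$ for all $\tau\in T$.
\item For all traces, $\|\mu_g^\tau-\mu_g^{\tau'}\|=\|\tau-\tau'\|$. In particular, distinct extreme traces give mutually singular distributions.
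\item For every trace $\tau$, the von Neumann algebra generated by $\pi_\tau(g)$ contains the centre of $\pi_\tau(\A)''$.
\end{itemize}
\end{cor}
\begin{proof}
Theorem \ref{Main} gives $c(g)=1$, that is, $\|\mu_g^\omega\|=\|\omega\|$ for all $\omega\in V$. Since distinct extreme traces are at distance $2$, the first two points follow. For the third, let $u$ be a central self-adjoint unitary of $\pi_\tau(\A)''$ and put $\omega=\tau(u\,\cdot)$, so that $\|\omega\|=1$. Let $u'$ be the conditional expectation of $u$ onto the von Neumann algebra of $\pi_\tau(g)$. Then $1=\|\mu_g^\omega\|=\|u'\|_1\leq\|u'\|_2\leq\|u\|_2=1$, whence $u'=u$.
\end{proof}

The last point is the analogue of the fact, used in \cite{DH}, that $(P+Q-\one)^2$ is central in the algebra of two projections. Corollary \ref{One} applies to all algebras of real rank zero and to all simple algebras of finite real rank, provided they are separable, unital and have a trace. Here are two further examples.

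Let $\A=C(X)\rtimes\mathbb{Z}$, where $\mathbb{Z}$ acts without periodic points on a finite-dimensional compact metric space $X$. This algebra has no finite-dimensional representation. It has finite stable rank (\cite{Rie}), hence finite real rank (\cite{BP}). So the density of states of one generic self-adjoint operator of $\A$ determines the invariant measure, and distinct ergodic measures give mutually singular densities of states.

Next, let $\A=\mathcal{B}\otimes M_{2^\infty}$, where $\mathcal{B}$ is any separable unital $C^*$-algebra with a trace. A self-adjoint element of $\A$ is close to some self-adjoint $g_0\in\mathcal{B}\otimes M_{2^n}$. Choose a self-adjoint $h$ with non atomic distribution in the commutant of $M_{2^n}$ in $M_{2^\infty}$. Under any trace, $g_0$ and $h$ are classically independent, so $g_0+\eps h$ has no atom for $\eps>0$. Thus $\trr(\A)=0$, and Corollary \ref{One} applies. In other words, every algebra $\mathcal{B}$ has an angle operator once coefficients in $M_{2^\infty}$ are allowed.

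We finally return to projections. Let $\mathcal{P}_m$ be the universal unital $C^*$-algebra generated by $m$ orthogonal projections. Let $\mathcal{P}_{m,N}$ be its image in the direct sum of all its representations of dimension at most $N$.

\begin{cor}
For $m\geq2$ and even $N\geq4$, the least size of an angle family of $\mathcal{P}_{m,N}$ is
\begin{equation*}
(m-2)N+1.
\end{equation*}
For $m\geq3$, no finite family of spectral distributions separates the traces of $\mathcal{P}_m$.
\end{cor}
\begin{proof}
Let $m=2$. By Halmos's theorem, the eigenvalues of $P+2Q$ in the irreducible representation of angle $\theta\in(0,\pi/2)$ are $(3\pm\sqrt{1+8\cos^2\theta})/2$. The four characters give $0,1,2,3$. Distinct irreducible representations thus give disjoint spectra, and each spectral value determines its representation in a Borel way. Every $\omega\in V$ is an integral of the normalised traces of these representations, so $\|\mu_{P+2Q}^\omega\|=\|\omega\|$. Hence $c(P+2Q)=1$.

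Let $m\geq3$. The irreducible $m$-tuples of projections of ranks $r_1,\dots,r_m$ in $\mathbb{C}^n$ form an open subset of a product of Grassmannians, on which $PU(n)$ acts freely. When this subset is non empty, its quotient is a manifold of dimension
\begin{equation*}
\sum_{l=1}^m2r_l(n-r_l)-n^2+1\leq\frac{(m-2)n^2}{2}+1.
\end{equation*}
Equality holds for even $n$ and $r_l=n/2$, and the subset is then non empty. Indeed, take two projections with $n/2$ distinct angles in $(0,\pi/2)$, so that their commutant is spanned by the projections onto $n/2$ planes. Then take a third one with no zero entry in a basis adapted to these planes.

It follows that $\Delta=\infty$ for $\mathcal{P}_m$, and Proposition \ref{Any} gives the last assertion. The algebra $\mathcal{P}_{m,N}$ is of type I, with $d_1=0$ and $d_n=0$ for $n>N$. The above bound shows that $2\Delta=2d_N/N=(m-2)N+2/N$ for this algebra. Corollary \ref{Count} ends the proof.
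\end{proof}

\begin{rem}
The algebra $\mathcal{P}_2$ has $d_2=1$ and $\Delta=1/2$. It therefore sits exactly on the threshold $k=2\Delta$ for $k=1$. A generic pair of its elements is an angle family, while the proof of Proposition \ref{Sharp} produces an open set of single elements which do not even separate the traces. One well-chosen operator is nevertheless enough, and Proposition \ref{Any} shows that this is possible only because $d_2=1$. The exception is of the same nature as that of the interval in Sternfeld's theorem.
\end{rem}

\end{document}
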